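# Vector duality with respect to quasi-minimality in Banach spaces: the ordering cones for which countably many multipliers suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Banach space $V$ be ordered by a closed pointed convex cone $K$ with nonempty quasi interior. We determine when convex lower semicontinuous vector optimization problems with values in $V$ have a dual problem with weak and strong duality for quasi-efficient solutions. The dual may have any form, provided it uses finitely or countably many multipliers in a precise topological sense. Finitely many multipliers suffice for all problems exactly when $K$ has nonempty interior. Countably many always suffice on reflexive decision spaces. On a nonreflexive Banach decision space, they suffice for all problems satisfying a closedness condition on the image if and only if $\operatorname{qi}K+K^{**}\subseteq V\cup\operatorname{int}K^{**}$. If this inclusion holds, one explicit dual works. If it fails, some bounded closed convex set has a non-analytic set of quasi-minimal elements.

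**Key Words.** quasi interior, quasi-efficient solution, vector duality, reflexive cone, analytic set

**AMS subject classification.** 49N15, 90C29, 90C48, 46B40, 54H05

## 1 Introduction and Preliminaries

Duality for weakly efficient solutions of convex vector optimization problems requires an ordering cone with nonempty interior (see [7]). This excludes the positive cones of $\ell^p$ and $L^p[0,1]$ for $1\le p<\infty$, although such cones occur in applications, for instance in the market model of [2]. Generalized interiors, like those studied in [5], have therefore been used to define other solution concepts (see [3, 10, 11, 22]).

Grad and Pop [10] developed scalarization and duality for the quasi-efficient solutions, which are defined through the quasi interior of the ordering cone $K$. They assumed that the image set $U$ of the problem satisfies

$$U+\operatorname{qi}K=\operatorname{qi}(U+K),\tag{1}$$

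and conjectured that this is automatic for convex sets. They also proposed to study other types of vector duals and other minimality notions. Zălinescu [21] disproved the conjecture using the nonclosed cone $\ell^1_+\subseteq\ell^2$. The failure of (1), however, affects only one way of building a dual. It leaves open for which cones quasi-efficient solutions have a duality theory of some other form.

In this paper we answer this question for closed pointed convex cones with nonempty quasi interior in a Banach space $V$. We call a dual *exact* if it has weak and strong duality, and we consider two large classes of duals, made precise in Definition 5. Duals of *finite type* include that of [10] and allow finitely many multipliers from arbitrary dual Banach spaces. Duals of *countable type* allow sequences of such multipliers. For convex lower semicontinuous problems on a Banach space $X$ with $\dim X\ge3$, our main result, Theorem 17, states the following.

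(a) All problems have an exact dual of finite type if and only if $\operatorname{int}K\ne\emptyset$.

(b) All problems have an exact dual of countable type if and only if $X$ is reflexive or $\operatorname{int}K\neq\emptyset$.

(c) All problems with $\operatorname{cl}\operatorname{co}U\subseteq U+K$ have an exact dual of countable type if and only if $X$ is reflexive or
$$\operatorname{qi}K+K^{**}\subseteq V\cup\operatorname{int}K^{**}.\tag{Q}$$

In all the positive cases of (b) and (c) the same explicit dual is exact. The negative statements persist when $\operatorname{qi}K$ is replaced by any nonempty $D\subseteq K\setminus\{0\}$ with $tD+K\subseteq D$ for all $t>0$, so no other generalized interior of this kind avoids them.

The positive cone of a Banach lattice satisfies (Q) exactly when it has nonempty interior or the space is reflexive. Thus (c) separates $L^p[0,1]$, $1<p<\infty$, from $L^1[0,1]$. Outside Banach lattices there is a third possibility, which occurs in the James space.

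Several of our tools have a history. Sequences of multipliers replace constraint qualifications in [15] and, for scalarized vector problems, in [6]. Our dual is an asymptotic Lagrange dual of the classical efficiency test of [4, 20]. Reflexive cones and their relation to $\ell^1_+$ were studied in [8]. The coding of analytic sets by convex sets in nonreflexive spaces goes back to Jayne and Rogers [14] for extreme points and to Kaufman [16] for norm-attaining functionals. To our knowledge, condition (Q) and the classification are new.

The rest of this section fixes the framework. Section 2 studies condition (Q). Section 3 introduces the dual problem and proves weak, strong and converse duality. Section 4 constructs problems without exact duals and completes the classification. Section 5 treats Banach lattices, including efficient solutions, and Section 6 lists what remains open.

Throughout, $X$ and $V\ne\{0\}$ are real Banach spaces, $B$ is the closed unit ball of $V$, and $V$ is regarded as a subspace of $V^{**}$. The cone $K\subseteq V$ is closed, convex and pointed. Its dual cone is $K^*$, and
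$$K^{**}=\{w\in V^{**}:\langle w,v^*\rangle\ge0\ \ \forall v^*\in K^*\}.$$
Interiors are taken in the norm topology. The *quasi interior* of $K$ is
$$\operatorname{qi}K=\{k\in K:\operatorname{cl}\operatorname{cone}(K-k)=V\}=\{k\in K:\langle v^*,k\rangle>0\ \ \forall v^*\in K^*\setminus\{0\}\}.$$
We assume that it is nonempty and fix $e\in\operatorname{qi}K$. Note that $\operatorname{qi}K+K=\operatorname{qi}K$, and that $\operatorname{qi}K=\operatorname{int}K$ when the latter is nonempty. The set of *quasi-minimal elements* of $U\subseteq V$ is $\operatorname{QMin}(U,K)=U\setminus(U+\operatorname{qi}K)$.

The first lemma is a standard convex series argument (cf. [13]).

**Lemma 1** *Let $C\subseteq V$ be nonempty, bounded, closed and convex, and let $v\notin\operatorname{int}(C+K)$. For every $\varepsilon>0$ there is $z^*\in K^*$ with $\|z^*\|=1$ and $\langle z^*,v\rangle\le\inf_{c\in C}\langle z^*,c\rangle+\varepsilon$.*

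**Proof.** We first show that $P=C+K$ and its closure have the same interior. After a translation, suppose that $2rB\subseteq\operatorname{cl}P$ with $r>0$. Given $y_0\in2rB$, choose inductively $p_j\in P$ with $\|y_j-p_j\|\le r$ and put $y_{j+1}=2(y_j-p_j)$. Then $y_0/2=\sum_{j\ge0}2^{-j-1}p_j$. The $C$-components of this series sum to an element of $C$, so its $K$-components sum to an element of $K$. Hence $rB\subseteq P$.

Consequently there is $v'\notin\operatorname{cl}P$ with $\|v-v'\|<\varepsilon$. A functional of norm one separating $v'$ from $\operatorname{cl}P$ has the required properties. ■

**Definition 1** A bounded sequence $(k_n)$ in a Banach space is a *James sequence* if there is a bounded sequence $(\varphi_n)$ of continuous linear functionals with $\langle\varphi_i,k_j\rangle=0$ for $j<i$ and $\langle\varphi_i,k_j\rangle\ge1$ for $j\ge i$.

By a theorem of James [12], every nonreflexive Banach space contains such a sequence with $\langle\varphi_i,k_j\rangle=1$ for all $j\ge i$. In that case the map $\lambda\mapsto\sum_n\lambda_nk_n$ is injective on $\ell^1$.

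**Lemma 2** *Let $(k_n)$ be a James sequence and put $J\lambda=\sum_n\lambda_nk_n$ for $\lambda\in\ell^1_+$.*

*(a) The sequence $(k_n)$ has no weak cluster point.*

*(b) If $(\lambda^i)\subseteq\ell^1_+$ and $(J\lambda^i)$ converges, then $(\lambda^i)$ has a convergent subsequence.*

**Proof.** On the closed linear hull $Z$ of the $k_n$, the functionals $\varphi_n$ tend to $0$ pointwise, hence uniformly on compact sets. A weak cluster point $k$ would lie in $Z$ and satisfy $\langle\varphi_n,k\rangle\ge1$ for all $n$. This proves (a).

For (b), note that $\sum_{j\ge n}\lambda^i_j\le\langle\varphi_n,J\lambda^i\rangle$. Thus $(\lambda^i)$ is bounded and has uniformly small tails, so it is relatively compact in $\ell^1$. ■

We use the minimax theorem in the following form (see [9]).

**Theorem 3** *Let $W$ be a nonempty compact convex subset of a separated locally convex space and $Z$ a nonempty convex set. Let $\psi:W\times Z\to\mathbb R$ be concave and upper semicontinuous in the first variable and convex in the second. Then $\inf_Z\max_W\psi=\max_W\inf_Z\psi$.*

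Finally, we recall some descriptive set theory (see [17, 19]). A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. A Hausdorff space is *$\mathcal K$-analytic* if it is the image of $\mathbb N^{\mathbb N}$ under an upper semicontinuous compact-valued map.

**Remark 1** (a) Polish spaces and $\sigma$-compact Hausdorff spaces are $\mathcal K$-analytic. Among Hausdorff spaces, $\mathcal K$-analyticity is preserved by closed subsets, continuous images, and countable products, unions and intersections.

(b) A $\mathcal K$-analytic subset of a Polish space is analytic.

(c) A subset of a Polish space is Borel if and only if it and its complement are analytic. There is an analytic set $A\subseteq[0,1]$ whose complement is not analytic.

## 2 Cones with property (Q)

**Definition 2** The cone $K$ has *property* (Q) if $\operatorname{qi}K+K^{**}\subseteq V\cup\operatorname{int}K^{**}$. A sequence $(v_m^*)\subseteq K^*$ is *vanishing* if $\|v_m^*\|=1$ for all $m$ and $v^*_m\to0$ in the weak\* topology.

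**Lemma 4** *(a) A sequence $(v_m^*)$ of norm one elements of $K^*$ is vanishing if and only if $\langle v_m^*,e\rangle\to0$.*

*(b) Vanishing sequences exist if and only if $\operatorname{int}K=\emptyset$.*

*(c) Property (Q) holds if and only if every $w\in K^{**}$ with $\langle w,v_m^*\rangle\to0$ for some vanishing sequence $(v_m^*)$ belongs to $V$.*

**Proof.** If $\langle v_m^*,e\rangle\to0$, every weak\* cluster point of $(v_m^*)$ lies in $K^*$ and vanishes at $e$, so it is $0$. This gives (a).

The ball of radius $r$ around $w\in V^{**}$ lies in $K^{**}$ if and only if $\langle w,v^*\rangle\ge r\|v^*\|$ for all $v^*\in K^*$. The same criterion holds for $K$ in $V$, and applying it to $e$ gives (b).

It also shows that, for $w\in K^{**}$, one has $e+w\notin\operatorname{int}K^{**}$ exactly when $\langle w,v_m^*\rangle\to0$ along some vanishing sequence. Since $e\in\operatorname{qi}K$ was arbitrary, (c) follows. ■

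The next theorem describes (Q) without the bidual.

**Theorem 5** *The following statements are equivalent.*

*(i) The cone $K$ does not have property (Q).*

*(ii) There are a James sequence $(k_n)\subseteq K$ and a vanishing sequence $(v_m^*)$ with*
$$\lim_{m\to\infty}\ \sup_n\langle v_m^*,k_n\rangle=0.\tag{2}$$

*(iii) There is a bounded closed convex set $C\subseteq K$ which is not weakly compact and satisfies $0\notin\operatorname{int}(e+C-K)$.*

**Proof.** (i)$\Rightarrow$(ii). By Lemma 4 there are $w\in K^{**}\setminus V$ and a vanishing sequence $(v_m^*)$ such that $\delta_m=\langle w,v_m^*\rangle+1/m\to0$. Put $R=\|w\|$. For every $z^*\in V^*$, Fenchel duality gives
$$\sup_{k\in K\cap RB}\langle z^*,k\rangle=\min_{y^*\in K^*}R\|z^*+y^*\|\ge\langle w,z^*\rangle.$$
Hence $w$ belongs to the weak\* closure of $K\cap RB$.

Let $\theta=\operatorname{dist}(w,V)>0$. Suppose that $k_j$ and $\varphi_j$ have been chosen for $j<n$, and let $E$ be the linear hull of these $k_j$. The norm of $w$ on the annihilator $E^\perp\subseteq V^*$ is $\operatorname{dist}(w,E)\ge\theta$. So we can choose $\varphi_n\in E^\perp$ with $\|\varphi_n\|\le2/\theta$ and $\langle w,\varphi_n\rangle>1$. By weak\* approximation of $w$, choose $k_n\in K\cap RB$ with
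$$\langle\varphi_i,k_n\rangle>1\quad\text{and}\quad\langle v_i^*,k_n\rangle<\delta_i\qquad\text{for all }i\le n.$$
Then $(k_n)$ is a James sequence, and so is each of its subsequences.

Since $(v_m^*)$ is vanishing, there are $m_1<m_2<\dots$ with $\langle v^*_{m_i},k_{m_j}\rangle\le1/i$ for $j<i$. For $j\ge i$ we have $\langle v^*_{m_i},k_{m_j}\rangle<\delta_{m_i}$. These subsequences satisfy (2).

(ii)$\Rightarrow$(iii). The set $C=\operatorname{cl}\operatorname{co}\{k_n:n\in\mathbb N\}$ is not weakly compact by Lemma 2(a). The suprema of the norm one functionals $v_m^*$ over $e+C-K$ tend to $0$, so this set is not a neighborhood of $0$.

(iii)$\Rightarrow$(i). Lemma 1, applied to $-C$ and $e$, gives norm one functionals $v_m^*\in K^*$ with $\langle v_m^*,e+c\rangle\le1/m$ for all $c\in C$. They form a vanishing sequence. The weak\* closure of $C$ contains some $w\in K^{**}\setminus V$, and $0\le\langle w,v_m^*\rangle\le1/m$. By Lemma 4(c), property (Q) fails. ■

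**Example 1** Every cone with nonempty interior has property (Q), by Lemma 4. So does every *reflexive* cone, that is, one for which $K\cap B$ is weakly compact, because then $K^{**}=K$ (see [8, Theorem 3.3]).

These two classes do not exhaust the cones with property (Q).

**Example 2** Let $V$ be the James space of real null sequences of finite quadratic variation, and let $K$ consist of its nonnegative elements. The unit vectors form a bounded shrinking basis with uniformly bounded coordinate functionals. The bidual $V^{**}$ is the space of all sequences of finite quadratic variation, and these sequences converge (see [1, Section 3.4]).

A functional in $K^*$ that vanishes at $e=(2^{-n})_n$ vanishes at every unit vector, so $e\in\operatorname{qi}K$. Since the elements of $V$ tend to $0$, we have $\operatorname{int}K=\emptyset$. Each element of $V^{**}$ is the weak\* limit of its truncations, so $K^{**}$ consists of the nonnegative sequences in $V^{**}$. It contains $(1,1,\dots)$, hence $K$ is not reflexive.

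If $w\in K^{**}\setminus V$, then $\lim_nw_n>0$. Thus $\inf_n(2^{-n}+w_n)>0$ and $e+w\in\operatorname{int}K^{**}$. By the proof of Lemma 4(c), checking one $e$ is enough, so $K$ has property (Q).

The last result of this section produces a plane that is transversal to the order. It is the starting point of the counterexamples.

**Lemma 6** *Let $d\in K$. Let $(k_n)\subseteq K$ be bounded and let $(v_m^*)$ be a vanishing sequence satisfying (2). Then there are $a,b\in V$ such that*
$$\alpha a+\beta b+\sum_n\lambda_n(d+k_n)\notin K\quad\text{for all }(\alpha,\beta)\in\mathbb R^2\setminus\{0\}\text{ and }\lambda\in\ell^1_+.\tag{3}$$

**Proof.** Choose $\varepsilon_m>0$ with $\varepsilon_m\to0$ and $\sup_n\langle v_m^*,d+k_n\rangle\le\varepsilon_m^2$. For $\sigma,\tau\in\{-1,1\}$ and $N\in\mathbb N$, consider the open set of all $(a,b)\in V\times V$ such that
$$\sigma\langle v_m^*,a\rangle>\varepsilon_m\quad\text{and}\quad\tau\langle v_m^*,b\rangle>\varepsilon_m\qquad\text{for some }m\ge N.$$
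This set is dense. Indeed, pick $y_m\in B$ with $\langle v_m^*,y_m\rangle>1/2$. For any $(a,b)$ and $\delta>0$, the pair $(a+\sigma\delta y_m,b+\tau\delta y_m)$ belongs to the set when $m$ is large. By Baire's theorem some pair $(a,b)$ belongs to all these sets.

Given $(\alpha,\beta)\neq0$ and $\lambda\in\ell^1_+$, choose the signs so that $\sigma\alpha=-|\alpha|$ and $\tau\beta=-|\beta|$. For infinitely many $m$, the value of $v_m^*$ at the vector in (3) is at most
$$-(|\alpha|+|\beta|)\varepsilon_m+\|\lambda\|_1\varepsilon_m^2,$$
which is negative for large $m$. ■

## 3 General duality results

Let $V^\bullet=V\cup\{\infty_K\}$, where $\infty_K$ is a greatest element. For $F:X\to V^\bullet$ and $v^*\in K^*\setminus\{0\}$, the function $(v^*F)$ equals $\langle v^*,F(\cdot)\rangle$ on $\operatorname{dom}F=F^{-1}(V)$ and $+\infty$ elsewhere. By a *problem on $X$* we mean

$$(PV)\qquad\operatorname*{QMin}_{x\in X}F(x),$$

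where $\operatorname{dom}F\ne\emptyset$ and $(v^*F)$ is convex and lower semicontinuous for every $v^*\in K^*\setminus\{0\}$. We write $U=F(\operatorname{dom}F)$. The function $F$ is $K$-convex, so $U+K$ is convex. An element $\bar x\in\operatorname{dom}F$ is a *quasi-efficient solution* if $F(\bar x)\in\operatorname{QMin}(U,K)$.

**Definition 3** The problem $(PV)$ is *image-closed* if $\operatorname{cl}\operatorname{co}U\subseteq U+K$.

This holds when $U$ is closed and convex. It also holds when $U+K$ is closed, which is the hypothesis used for converse duality in [10].

To cover other minimality notions as well, call a nonempty set $D\subseteq K\setminus\{0\}$ a *domination set* if $tD+K\subseteq D$ for all $t>0$, and put $\operatorname{Min}_DU=U\setminus(U+D)$. The choices $D=\operatorname{qi}K$ and $D=K\setminus\{0\}$ lead to quasi-efficient and efficient solutions, respectively.

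**Definition 4** A *dual problem* consists of a Hausdorff space $M$ of multipliers, a feasible set $\mathcal B\subseteq M\times V$, and the objective $h(m,v)=v$, which is to be maximized. It is *exact* for $(PV)$ with respect to $D$ if
$$h(\mathcal B)\cap(U+D)=\emptyset\qquad\text{and}\qquad\operatorname{Min}_DU\subseteq h(\mathcal B).$$
When $D$ is not mentioned, $D=\operatorname{qi}K$.

The first condition is weak duality. The second is strong duality, since by the first a dual value lying in $U$ is automatically maximal with respect to $D$. A dual with another objective function takes this form after passing to the graph of that function.

Some restriction on $\mathcal B$ is needed, for otherwise the solution set itself would serve as an exact dual.

**Definition 5** A dual problem is

(i) of *finite type* if $M$ is $\sigma$-compact and $\mathcal B$ is a countable union of closed sets;

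(ii) of *countable type* if $M$ is $\mathcal K$-analytic and $\mathcal B$ belongs to the smallest family that contains the closed subsets of $M\times V$ and is stable under countable unions and intersections.

**Remark 2** Every dual Banach space is $\sigma$-compact in its weak\* topology. Thus (i) allows finitely many multipliers from arbitrary dual spaces, for example finitely additive measures, elements of biduals, or operators with values in $V^{**}$. Item (ii) allows sequences of them. It also allows every Borel set $\mathcal B$ when $M$ is Polish. In both cases $M$ and $\mathcal B$ may depend on the primal problem in any way.

**Example 3** Let $Y$ be a Banach space and let $\Phi:X\times Y\to V^\bullet$ satisfy $\Phi(\cdot,0)=F$. The feasible set of the dual in [10] consists of the triples $(v^*,y^*,v)\in(K^*\setminus\{0\})\times Y^*\times V$ with
$$\langle v^*,v-\Phi(x,y)\rangle\le\langle y^*,y\rangle\qquad\text{for all }(x,y)\in\operatorname{dom}\Phi.$$
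For each $r\in\mathbb N$, the part where $\|v^*\|\le r$ and $\langle v^*,e\rangle\ge1/r$ is closed when $V^*$ and $Y^*$ carry their weak\* topologies. So this dual is of finite type. For $Y=\{0\}$ it is linear scalarization.

We now introduce our dual problem. Put
$$X_n=\{x\in\operatorname{dom}F:\|x\|+\|F(x)\|\le n\}$$
and consider

$$(DV^S)\qquad\operatorname*{QMax}_{(v^*,(v_n^*),v)\in\mathcal B^S}v,$$

where, with $\inf\emptyset=+\infty$,

$$\begin{aligned}\mathcal B^S=\Big\{&(v^*,(v_n^*),v)\in(K^*\setminus\{0\})\times(K^*)^{\mathbb N}\times V:\\&\ \langle v^*+v_n^*,v\rangle\le\inf_{x\in X_n}\langle v^*+v_n^*,F(x)\rangle+\tfrac1n\quad\forall n\in\mathbb N\Big\}.\end{aligned}$$

As in Example 3, each of these constraints defines a countable union of closed sets. Hence $(DV^S)$ is of countable type. We begin with weak duality.

**Theorem 7** *One has $h(\mathcal B^S)\cap(U+\operatorname{qi}K)=\emptyset$.*

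**Proof.** Suppose that $(v^*,(v_n^*),v)\in\mathcal B^S$ and $k=v-F(x)\in\operatorname{qi}K$. For all large $n$ we have $x\in X_n$, so
$$0<\langle v^*,k\rangle\le\langle v^*+v_n^*,k\rangle\le1/n,$$
which is impossible. ■

For strong duality, fix $v\in V$ and put $C_v=K\cap(v-U)$. Let $W_n$ be the weak\* closure of $\operatorname{co}(v-F(X_n))$ in $V^{**}$. The sets $W_n$ are convex, weak\* compact and increasing. The next lemma provides the multiplier $v^*$, and the one after it provides the sequence $(v_n^*)$.

**Lemma 8** *If $v\notin U+\operatorname{qi}K$, then some $v^*\in K^*\setminus\{0\}$ vanishes on $C_v$.*

**Proof.** We may assume that $C_v\ne\emptyset$. Consider first a sequence $c_j=v-F(x_j)$ in $C_v$. Choose $\mu_j>0$ with $\sum_j\mu_j=1$ such that $x=\sum_j\mu_jx_j$ and $u=\sum_j\mu_jF(x_j)$ converge absolutely. Convexity and lower semicontinuity give $(z^*F)(x)\le\langle z^*,u\rangle$ for all $z^*\in K^*\setminus\{0\}$. Thus $x\in\operatorname{dom}F$ and $u\in F(x)+K$. It follows that $\sum_j\mu_jc_j=v-u$ lies in $K\setminus\operatorname{qi}K$. Some nonzero element of $K^*$ vanishes at this point, and hence at every $c_j$.

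Now suppose that no nonzero element of $K^*$ vanishes on all of $C_v$. Each of the weak\* compact sets
$$Q_r=\{z^*\in K^*:\langle z^*,e\rangle=1,\ \|z^*\|\le r\},\qquad r\in\mathbb N,$$
is then covered by finitely many sets $\{z^*:\langle z^*,c\rangle>0\}$ with $c\in C_v$. Every nonzero element of $K^*$ has a positive multiple in some $Q_r$. So none of them vanishes at all of the countably many points $c$ used in these covers, contradicting the first paragraph. ■

**Lemma 9** *Let $v^*\in K^*\setminus\{0\}$ vanish on $C_v$. Assume that*

*(a) $X$ is reflexive, or*

*(b) $(PV)$ is image-closed and $W_n\cap K^{**}\subseteq V$ for all $n$.*

*Then there is a sequence $(v_n^*)$ with $(v^*,(v_n^*),v)\in\mathcal B^S$.*

**Proof.** We claim that for each $w\in W_n\cap K^{**}$ there is $c\in C_v$ with $c-w\in K^{**}$.

In case (a), write $w$ as the weak\* limit of a net $v-\sum_j\mu_{ij}F(x_{ij})$, where the sums are finite convex combinations and $x_{ij}\in X_n$. Along a subnet, the bounded net $\sum_j\mu_{ij}x_{ij}$ converges weakly to some $x\in X$. The functions $(z^*F)$ are convex and weakly lower semicontinuous, so
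$$(z^*F)(x)\le\langle z^*,v\rangle-\langle w,z^*\rangle\qquad\text{for all }z^*\in K^*\setminus\{0\}.$$
Thus $x\in\operatorname{dom}F$, and $c=v-F(x)$ satisfies $c-w\in K^{**}$. In particular $c\in K^{**}\cap V=K$, so $c\in C_v$.

In case (b), Mazur's theorem gives $v-w\in\operatorname{cl}\operatorname{co}F(X_n)\subseteq U+K$. Write $v-w=F(x)+k$ with $k\in K$ and take $c=w+k$.

The claim implies that $\langle w,v^*\rangle=0$ on $W_n\cap K^{**}$. If $X_n\ne\emptyset$, Theorem 3 now yields
$$\inf_{z^*\in K^*}\max_{w\in W_n}\langle w,v^*+z^*\rangle=\max_{w\in W_n}\inf_{z^*\in K^*}\langle w,v^*+z^*\rangle\le0,$$
because the last infimum is $0$ for $w\in W_n\cap K^{**}$ and $-\infty$ for all other $w\in W_n$. Hence there is $v_n^*\in K^*$ with $\langle v^*+v_n^*,v-F(x)\rangle\le1/n$ for all $x\in X_n$. If $X_n=\emptyset$, take $v_n^*=0$. ■

We can now prove strong duality.

**Theorem 10** *Assume one of the following conditions:*

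*(i) $\operatorname{int}K\ne\emptyset$;*

*(ii) $X$ is reflexive;*

*(iii) $K$ has property (Q) and $(PV)$ is image-closed.*

*Then $h(\mathcal B^S)=V\setminus(U+\operatorname{qi}K)$. In particular, $(DV^S)$ is exact. In case (i), linear scalarization is exact as well.*

**Proof.** By Theorem 7 it suffices to find multipliers for a given $v\notin U+\operatorname{qi}K$. If there is $z^*\in K^*\setminus\{0\}$ with
$$\langle z^*,v\rangle\le\langle z^*,u\rangle\qquad\text{for all }u\in U,\tag{4}$$
then $(z^*,(0),v)\in\mathcal B^S$. In case (i), we obtain (4) by separating $v$ from the open convex set $U+\operatorname{int}K$. Case (ii) follows from Lemmas 8 and 9.

In case (iii), put $U_n=\operatorname{cl}\operatorname{co}F(X_n)$. These sets are bounded, contained in $U+K$, and nonempty for large $n$. We have $v\notin\operatorname{int}(U_n+K)$, since otherwise $v-\varepsilon e\in U+K$ for some $\varepsilon>0$. For large $n$, Lemma 1 therefore gives norm one functionals $z_n^*\in K^*$ with
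$$\langle z_n^*,v-u\rangle\le1/n\qquad\text{for all }u\in U_n.$$

If $(z_n^*)$ has a nonzero weak\* cluster point, that point satisfies (4) and we are done. Otherwise $(z_n^*)$ is a vanishing sequence. Every $w\in W_n\cap K^{**}$ then satisfies $0\le\langle w,z_m^*\rangle\le1/m$ for all large $m$, so $w\in V$ by Lemma 4(c). Lemmas 8 and 9 complete the proof. ■

Converse duality follows from the same description of the dual image.

**Theorem 11** *Assume one of the conditions of Theorem 10 and let $U+K$ be closed. If $v\in h(\mathcal B^S)$ and $(v+\operatorname{qi}K)\cap h(\mathcal B^S)=\emptyset$, then $v\in\operatorname{QMin}(U+K,K)$.*

**Proof.** Theorem 10 gives $v+te\in U+K$ for all $t>0$, so $v\in U+K$. It also gives $v\notin U+\operatorname{qi}K=(U+K)+\operatorname{qi}K$. ■

## 4 Problems without exact duals

In this section $D$ is an arbitrary domination set. All the negative results use the following necessary condition.

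**Lemma 12** *Let $\gamma:[0,1]\to U$ be continuous. If $(PV)$ has an exact dual of finite type with respect to $D$, then $\gamma^{-1}(\operatorname{Min}_DU)$ is $\sigma$-compact. If it has one of countable type, this set is analytic.*

**Proof.** Exactness gives $\operatorname{Min}_DU=U\cap h(\mathcal B)$. Hence $\gamma^{-1}(\operatorname{Min}_DU)$ is the projection to $[0,1]$ of
$$\{(m,t)\in M\times[0,1]:(m,\gamma(t))\in\mathcal B\}.$$
This set is $\sigma$-compact in the first case and $\mathcal K$-analytic in the second. The assertions follow by continuity of the projection and Remark 1. ■

**Theorem 13** *Let $\operatorname{int}K=\emptyset$ and $\dim X\ge3$. There is a problem on $X$ without an exact dual of finite type with respect to $D$. Its objective is linear on a compact convex domain of dimension three.*

**Proof.** Fix $d\in D$. Lemmas 4(b) and 6, with $k_n=0$, give $a,b\in V$ such that $\alpha a+\beta b+\rho d\notin K$ whenever $(\alpha,\beta)\ne0$ and $\rho\ge0$. Enumerate the rationals in $[0,1]$ as $(r_n)$ and put
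$$S=\operatorname{co}\Big(\{(t,t^2,0):t\in[0,1]\}\cup\{(r_n,r_n^2,1/n):n\in\mathbb N\}\Big).$$
This is the convex hull of a compact subset of $\mathbb R^3$, so it is compact. Identify $\mathbb R^3$ with a subspace of $X$. Let $F(p,q,\rho)=pa+qb-\rho d$ on $S$ and $F=\infty_K$ elsewhere, and put $\gamma(t)=ta+t^2b\in U$.

For $(p,q,\rho)\in S$, the vector $\gamma(t)-F(p,q,\rho)$ lies in $D$ if and only if $(p,q)=(t,t^2)$ and $\rho>0$. By strict convexity of the parabola, $S$ contains such a point exactly when $t$ is rational. Thus $\gamma^{-1}(\operatorname{Min}_DU)=[0,1]\setminus\mathbb Q$, which is not $\sigma$-compact. Lemma 12 applies. ■

**Remark 3** By [10, Theorem 6], identity (1) makes linear scalarization exact. Therefore, for every cone in our framework with empty interior, (1) fails for some compact convex set of dimension at most three.

To exclude duals of countable type, we replace the rationals by an arbitrary analytic set.

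**Lemma 14** *Let $A\subseteq[0,1]$ be nonempty and analytic. There is a bounded closed convex set $\Omega\subseteq[0,1]^2\times\ell^1_+$ such that, for every $t\in[0,1]$,*

*(a) $(t,t^2,0)\in\Omega$;*

*(b) $(t,t^2,\lambda)\in\Omega$ for some $\lambda\ne0$ if and only if $t\in A$.*

**Proof.** Let $\pi:\mathbb N^{\mathbb N}\to A$ be a continuous surjection. Index the coordinates of $\ell^1$ by the finite sequences $s$ of natural numbers, including the empty one. Let $|s|$ be the length of $s$ and let $N_s\subseteq\mathbb N^{\mathbb N}$ be the set of its infinite extensions. For $\xi\in\mathbb N^{\mathbb N}$ define $\chi(\xi)\in\ell^1_+$ by $\chi(\xi)_s=2^{-|s|}$ if $\xi\in N_s$, and $\chi(\xi)_s=0$ otherwise. Then $\|\chi(\xi)\|_1=2$.

Let $\Omega$ be the closed convex hull of the points
$$(t,t^2,0),\quad t\in[0,1],\qquad\text{and}\qquad(\pi(\xi),\pi(\xi)^2,\chi(\xi)),\quad\xi\in\mathbb N^{\mathbb N}.$$
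Only the necessity in (b) needs proof. For all $s$ and all $t\in[0,1]$, each generator $(p,q,\lambda)$ satisfies
$$\lambda_s=2\sum_{j\in\mathbb N}\lambda_{(s,j)},\qquad q-2tp+t^2\ge\operatorname{dist}(t,\pi(N_s))^2\,\lambda_s.\tag{5}$$
These conditions are closed and convex in $(p,q,\lambda)$, so they hold on $\Omega$.

Let $(t,t^2,\lambda)\in\Omega$ with $\lambda_s>0$ for some $s$. Applying the equality in (5) repeatedly, we find $\xi\in N_s$ whose initial segments $\xi|n$ satisfy $\lambda_{\xi|n}>0$ for all $n\ge|s|$. The left side of the inequality in (5) is zero, so $t\in\operatorname{cl}\pi(N_{\xi|n})$ for these $n$. Continuity of $\pi$ at $\xi$ gives $t=\pi(\xi)\in A$. ■

**Proposition 15** *Let $X$ be nonreflexive. Suppose that $d\in D$, a bounded sequence $(k_n)\subseteq K$ and $a,b\in V$ satisfy (3), and put $\gamma(t)=ta+t^2b$. For every nonempty analytic set $A\subseteq[0,1]$ there is a problem on $X$ such that*
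$$\gamma([0,1])\subseteq U\qquad\text{and}\qquad\gamma^{-1}(\operatorname{Min}_DU)=[0,1]\setminus A.$$
*Its objective is bounded, continuous and affine on a bounded closed convex domain. If $(k_n)$ is a James sequence, the convex set $U$ is closed.*

**Proof.** Take $\Omega$ from Lemma 14, index the coordinates of $\ell^1$ by $\mathbb N$ again, and define
$$T(p,q,\lambda)=pa+qb-\sum_n\lambda_n(d+k_n).$$
Choose a James sequence $(x_n)$ in $X$ for which the associated map on $\ell^1$ is injective, and put
$$I(p,q,\lambda)=px_1+qx_2+\sum_n\lambda_nx_{n+2}.$$
By Lemma 2(b), $I$ is an affine homeomorphism of $\Omega$ onto a bounded closed convex set $S\subseteq X$. Let $F=T\circ I^{-1}$ on $S$ and $F=\infty_K$ elsewhere. This defines a problem on $X$ with $U=T(\Omega)$, and $\gamma(t)=T(t,t^2,0)\in U$.

For $(p,q,\lambda)\in\Omega$ we have
$$\gamma(t)-T(p,q,\lambda)=(t-p)a+(t^2-q)b+\sum_n\lambda_n(d+k_n).$$
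By (3), this vector can lie in $K$ only when $(p,q)=(t,t^2)$. In that case it is $0$ if $\lambda=0$, and otherwise it lies in $\|\lambda\|_1d+K\subseteq D$. Lemma 14(b) shows that $\gamma(t)\in U+D$ if and only if $t\in A$.

Finally, let $(k_n)$ be a James sequence, and suppose that $T(p_i,q_i,\lambda^i)\to u$ with $(p_i,q_i,\lambda^i)\in\Omega$. Along a subsequence, $p_i$, $q_i$ and $\|\lambda^i\|_1$ converge, and hence so does $\sum_n\lambda_n^ik_n$. By Lemma 2(b), a further subsequence of $(\lambda^i)$ converges. Since $\Omega$ is closed, $u\in T(\Omega)$. ■

**Theorem 16** *Let $X$ be nonreflexive and $\operatorname{int}K=\emptyset$. There is a problem on $X$ without an exact dual of countable type with respect to $D$. If $K$ does not have property (Q), its image $U$ can be chosen bounded, closed and convex.*

**Proof.** Fix $d\in D$. For the first assertion take any vanishing sequence and $k_n=0$. For the second take the sequences from Theorem 5(ii). In both cases Lemma 6 gives (3). Apply Proposition 15 to an analytic set whose complement is not analytic, and then apply Lemma 12. ■

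We arrive at the classification.

**Theorem 17** *Let $K$ be a closed pointed convex cone with nonempty quasi interior in a Banach space $V\neq\{0\}$, and let $X$ be a Banach space with $\dim X\ge3$. With respect to quasi-efficient solutions, the following statements hold.*

*(a) Every problem on $X$ has an exact dual of finite type if and only if $\operatorname{int}K\ne\emptyset$. The same equivalence holds for image-closed problems.*

*(b) Every problem on $X$ has an exact dual of countable type if and only if $X$ is reflexive or $\operatorname{int}K\ne\emptyset$.*

*(c) Every image-closed problem on $X$ has an exact dual of countable type if and only if $X$ is reflexive or $K$ has property (Q).*

*When the respective condition holds, one may use linear scalarization in (a), and $(DV^S)$ in (b) and (c). The conditions remain necessary for every other domination set.*

**Proof.** Sufficiency is Theorem 10. Necessity follows from Theorems 13 and 16, since problems with a closed convex image are image-closed. ■

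In separable spaces, property (Q) can be recognized from the quasi-minimal sets alone.

**Corollary 18** *Let $V$ be separable. Then $\operatorname{QMin}(U,K)$ is a Borel set for every closed convex set $U\subseteq V$ if and only if $K$ has property (Q).*

**Proof.** Necessity follows from the proof of Theorem 16. For sufficiency, let $U$ be nonempty, closed and convex. Take $X=V$, and let $F$ be the identity on $U$ and $\infty_K$ elsewhere. By Theorem 10 and Remark 1, the set $V\setminus(U+\operatorname{qi}K)=h(\mathcal B^S)$ is analytic.

With $Q_r$ as in Lemma 8, the points of $K$ at which some element of $Q_r$ vanishes form a closed set. The union of these sets is $K\setminus\operatorname{qi}K$. Hence $\operatorname{qi}K$ is a $G_\delta$ set and $U+\operatorname{qi}K$ is analytic. By Remark 1(c) it is Borel, and so is $\operatorname{QMin}(U,K)$. ■

## 5 Duality results for Banach lattices

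In this section $V$ is a Banach lattice and $K$ is its positive cone, still with $\operatorname{qi}K\ne\emptyset$. We use two classical facts (see [18, Section 2.4]). If all order intervals are weakly compact, then every order bounded disjoint sequence tends to $0$ in norm. If $V$ is not reflexive, it contains a disjoint positive sequence $(u_n)$ equivalent to the unit vector basis of $c_0$ or of $\ell^1$.

**Proposition 19** *The cone $K$ has property (Q) if and only if $\operatorname{int}K\ne\emptyset$ or $V$ is reflexive.*

**Proof.** Sufficiency is contained in Example 1. Suppose that $\operatorname{int}K=\emptyset$ and $V$ is not reflexive. We verify Theorem 5(iii).

If some order interval $C=[0,u]$ is not weakly compact, it has the required property, because $e+C-K=e+u-K$ has empty interior.

Otherwise, take $(u_n)$ as above. Let $C$ be the positive part of the unit ball of the closed linear hull of the $u_{2n}$. This set is not weakly compact. If $0\in\operatorname{int}(e+C-K)$, there are $\delta>0$ and $c_n\in C$ with $\delta u_{2n+1}\le e+c_n$ for all $n$. Since $c_n$ and $u_{2n+1}$ are disjoint, it follows that $\delta u_{2n+1}\le e$. Thus $u_{2n+1}\to0$ in norm, a contradiction. ■

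**Example 4** Let $X$ be nonreflexive. If $V=\ell^p$ or $V=L^p[0,1]$ with $1<p<\infty$, then $(DV^S)$ is exact for all image-closed problems, although some of them have no exact dual of finite type. If $V$ is $\ell^1$, $L^1[0,1]$ or $c_0$, some problem with a bounded closed convex image has no exact dual of countable type.

The same methods apply to efficient solutions. For these, a nonempty interior no longer helps.

**Theorem 20** *Assume that some $v_0^*\in V^*$ is strictly positive on $K\setminus\{0\}$. Every image-closed problem on $X$ has an exact dual of countable type with respect to $D=K\setminus\{0\}$ if and only if $X$ or $V$ is reflexive.*

**Proof.** Suppose that $X$ or $V$ is reflexive, and add the constraint $v^*=v_0^*$ to $(DV^S)$. The proof of Theorem 7 gives weak duality with respect to $D$. If $v\in\operatorname{Min}_DU$, then $C_v=\{0\}$, so Lemma 9 gives strong duality.

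Suppose that neither space is reflexive and take $(u_n)$ as above. Put
$$a=u_1-u_2,\qquad b=u_3-u_4,\qquad d=u_5.$$
Let $k_n=u_{n+4}$ in the $\ell^1$ case and $k_n=u_5+\dots+u_{n+4}$ in the $c_0$ case. This is a James sequence: use Hahn–Banach extensions of the tail sum functionals in the first case and of the coordinate functionals in the second. Disjointness of the $u_n$ gives (3). Proposition 15, applied to an analytic set with non-analytic complement, and Lemma 12 yield an image-closed problem without an exact dual of countable type. ■

For example, let $V=C[0,1]$ or $V=L^\infty[0,1]$. One multiplier characterizes the weakly minimal elements of any convex subset of $V$. Yet $V$ contains a bounded closed convex set whose minimal elements cannot be characterized by any dual of countable type.

## 6 Conclusions and further challenges

For closed pointed convex cones with nonempty quasi interior in Banach spaces, we have determined when quasi-efficient solutions of convex lower semicontinuous problems admit exact duals of finite or countable type. Without an interior, no dual of finite type can serve all problems. For image-closed problems on a nonreflexive space, duals of countable type always exist exactly under property (Q), and $(DV^S)$ is then one of them.

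Three questions remain. First, the necessity of (Q) uses problems for which $U$ is closed and convex, while $U+K$ need not be closed. For the smaller class with $U+K$ closed we have proved only that (Q) is sufficient. Second, for efficient solutions our classification covers only Banach lattices as in Theorem 20. Third, the proofs use completeness and the $\sigma$-compactness of $V^*$, so we do not know the corresponding classification in general locally convex spaces.
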